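# Distributed Non-Smooth and Weakly Convex Optimization under Heavy-Tailed Heterogeneity: Sharp Thresholds for Communication and Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication-efficient methods for non-smooth distributed optimization rely on Lipschitz constants for the individual local objectives. With heavy-tailed data, a more natural assumption bounds only the $p$-th moment of the local subgradients across the $N$ agents at each point. This paper determines when local computation saves communication under that assumption. There are two sharp thresholds: the moment order must be at least one, and the number of local subgradient calls per round must reach the order $N^{2/(p+2)}$. Above both thresholds, a clipping-based algorithm finds an $\varepsilon$-stationary point of a weakly convex problem in the optimal $\Theta(\varepsilon^{-3})$ rounds, even under heavy-tailed oracle noise. Below either threshold, every randomized algorithm needs $\Omega(\varepsilon^{-4})$ rounds on large networks, as many as the plain subgradient method. For convex problems the two complexities are $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-2})$. In particular, under bounded-variance heterogeneity the critical amount of local work is $\sqrt N$.

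## 1. INTRODUCTION

In distributed optimization, agents minimize the average of their private objectives by exchanging messages [2]. An exchange usually costs far more than a local subgradient evaluation. It is therefore important to know how much communication can be replaced by local computation.

For non-smooth convex problems, the subgradient method uses order $\varepsilon^{-2}$ exchanges. Local steps reduce this to order $\varepsilon^{-1}$ [4], [5], which is optimal for span-based methods [3], [5]. Time-varying networks were treated in [6]. These dimension-free upper bounds are proportional to the maximum or the root mean square of the local Lipschitz constants.

Heavy-tailed data have mostly been modeled through the noise of a stochastic oracle, for which clipping is a standard remedy [7]. For smooth non-convex problems over networks, optimal or nearly optimal rates were obtained in [8], [9].

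For weakly convex problems, the authors in [10] proved an $O(\varepsilon^{-4})$ bound for the stochastic subgradient method, and a distributed version was studied in [11]. Matching lower bounds for sequential and parallel queries were given in [12], [13]. They do not restrict a network whose agents make many adaptive queries between exchanges. Hu et al. [1] combined weak convexity, heavy-tailed noise and time-varying graphs, and proved convergence of a clipped distributed subgradient method.

In [1], the noise may have infinite variance, but all local objectives share one Lipschitz constant, and the clipping level must eventually exceed it. When each agent holds a small data set, however, heavy tails also appear *across agents*. This paper places a moment condition of the same kind on that variation. At every point, the local subgradients have $p$-th moment at most $L^p$ over the agents, and the agents with large subgradients may change from point to point. The case $p=2$ corresponds to the bounded gradient dissimilarity used in federated learning [14]. The contributions are as follows.

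(1) We determine the number of rounds on large networks, up to absolute constants, when each agent makes $N^{\vartheta}$ oracle calls per round. Here $\rho$ is the weak convexity modulus and $\Delta$ is the initial gap.

| Regime | Convex | Weakly convex |
|---|---|---|
| $p\ge1$ and $\vartheta>2/(p+2)$ | $\Theta(L/\varepsilon)$ | $\Theta(\rho\Delta L/\varepsilon^3)$ |
| $p<1$ or $\vartheta<2/(p+2)$ | $\Theta(L^2/\varepsilon^2)$ | $\Theta(\rho\Delta L^2/\varepsilon^4)$ |

To our knowledge, the exponent $2/(p+2)$ is new even for convex problems with $p=2$ and exact subgradients.

(2) Unlike [4]–[6], our algorithm needs only a pointwise first moment to attain the fast rate. It optimizes a maximum of reweighted Moreau envelopes. Its local cost is controlled by a geometric lemma, which turns a pointwise moment bound into an oscillation bound on balls of relative radius $N^{-1/(p+2)}$.

(3) The lower bounds hold for all randomized algorithms, with exact oracles, unlimited messages and no span assumption.

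## 2. NOTATIONS AND PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, $\mathbb B(x,R)$ is a closed ball, and $\mathcal P_U$ is the projection onto $U$. The positive part of a vector $v$ is $v_+$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute positive constants.

### 2.1 Network

In one **round**, each agent makes at most $K$ adaptive calls to its own oracle, and then all agents exchange messages. Algorithms may be randomized, and the output is produced after the last exchange.

On the time-varying graphs of [1], [2], with intercommunication interval $B$, an exchange can be completed by relaying in at most $(N-1)B$ time steps. Conversely, a lower bound on rounds is a lower bound on time steps for every graph sequence, with $K$ calls allowed per step.

### 2.2 Weak Convexity

A function $h:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial h(x)$ is that of this convex function, translated by $-\rho x$. Put $G_h(x)=\max\{\|g\|:g\in\partial h(x)\}$. If $h$ is convex, then
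$$h(x)\le h(x')+G_h(x)\|x-x'\|. \tag{1}$$

### 2.3 Moreau Envelope and Proximal Mapping

For a $\rho$-weakly convex $f$ with $\rho>0$ and a compact convex set $\Omega$, define
$$\varphi(x)=\min_{u\in\Omega}\{f(u)+\rho\|u-x\|^2\},$$
and let $\hat x$ be the minimizer. Then, as in [10],
$$\nabla\varphi(x)=2\rho(x-\hat x)\in\partial f(\hat x)+\mathcal N_\Omega(\hat x), \tag{2}$$
where $\mathcal N_\Omega$ is the normal cone. We measure stationarity by $\|\nabla\varphi\|$.

## 3. PROBLEM FORMULATION

The agents start from a common point $x_0\in\Omega$ and consider
$$\min_{x\in\Omega}f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$
The oracles may be called on $\Omega_r=\Omega+\mathbb B(0,r)$, with $r$ specified below.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is compact and convex, and each $f_i:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex.

**Assumption 2 (Heavy-Tailed Heterogeneity).** For some $p>0$, every $x\in\Omega_r$ and all $g_i\in\partial f_i(x)$,
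$$\frac1N\sum_i\|g_i\|^p\le L^p,\qquad \Big\|\frac1N\sum_ig_i\Big\|\le L.$$

**Assumption 3 (Heavy-Tailed Noise).** Given the past, a call by agent $i$ at $x$ returns a vector whose mean belongs to $\partial f_i(x)$ and whose central moment of order $\alpha\in(1,2]$ is at most $\gamma^\alpha$.

We study two tasks, with $s=L/\varepsilon\ge1$.

- **Task C.** Here $\rho=0$, $\Omega\subset\mathbb B(x_0,R)$ and $r=R$. Find $x\in\Omega$ with $\mathbb Ef(x)-\min_\Omega f\le\varepsilon R$. Put $J=1$.
- **Task W.** Here $\rho>0$, $f(x_0)-\min_\Omega f\le\Delta$ and $r=L/\rho$. Find $x\in\Omega$ with $\mathbb E\|\nabla\varphi(x)\|\le\varepsilon$. Put $J=\rho\Delta/\varepsilon^2$, and suppose $J\ge1$.

**Remark 1.** For $p\ge1$, the second inequality in Assumption 2 follows from the first. The assumption then holds with $L=L'+\zeta$ if $f$ is $L'$-Lipschitz and the central $p$-th moment across agents is at most $\zeta^p$.

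It is much weaker than a bound on the local Lipschitz constants. For example, take $f_i(x)=L(N/16)^{1/p}(x_i-R/2)_+$ and $\Omega=\mathbb B(0,R)\subset\mathbb R^N$. At most 16 agents have a nonzero subgradient at any point of $\Omega_R$, so Assumption 2 holds. Yet every local Lipschitz constant has order $N^{1/p}L$.

## 4. ALGORITHM DESIGN

### 4.1 Algorithm

The main routine takes $T$ rounds to minimize $h=\frac1N\sum_ih_i$ over a compact convex set $X\subset\mathbb B(x^c,R)$ containing $x^c$. Each $h_i$ is convex. With $U=X+\mathbb B(0,R)$ and $G_i=G_{h_i}$, we suppose that $p\ge1$ and
$$\frac1N\sum_iG_i(x)^p\le L^p\qquad(x\in U). \tag{3}$$
Set
$$\kappa=\big\lceil N^{2/(p+2)}/2\big\rceil,\qquad \eta=\frac R{8\sqrt\kappa}.$$
Let $\hat g_i(u)$ denote the average of $b$ fresh stochastic subgradients of $h_i$ at $u$.

**Local step.** A *regularizer* with constants $0<w\le\bar w$ is a differentiable, $w$-strongly convex function $\psi$ such that $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla\psi$ is $\bar w$-Lipschitz on $\mathbb B(0,4R)$. It defines the envelope
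$$\Phi_i^\psi(x)=\min_{u\in U}\{h_i(u)+\psi(u-x)\}.$$
Given $y\in X$, agent $i$ sets $u_1=y$ and $\tau=(LR+\bar wR^2)/\eta$. For $l=1,\dots,M$ it takes the clipped step
$$d_l=\hat g_i(u_l)+\nabla\psi(u_l-y),\quad \theta_l=\min\Big\{1,\frac\tau{\|d_l\|}\Big\},\quad u_{l+1}=\mathcal P_U\Big[u_l-\frac{4R}{\tau\sqrt M}\theta_ld_l\Big].$$
With $\bar u=\sum_l\theta_lu_l/\sum_l\theta_l$, it then forms
$$\hat v=\min\Big\{0,\ \psi(\bar u-y)+\frac1M\sum_{l=0}^{M-1}\big\langle\hat g_i\big(y+\tfrac lM(\bar u-y)\big),\bar u-y\big\rangle\Big\},$$
$$\hat\Phi_i^\psi(x)=\hat v-\langle\nabla\psi(\bar u-y),x-y\rangle.$$
This affine function estimates the tangent plane of $\Phi_i^\psi-h_i(y)$ at $y$. It costs $2Mb$ calls and uses no function values.

**Model.** There are two versions.

*Reweighted version* ($p\ge1$). Let $\beta=LT/R$, $\Lambda=3\beta$ and $\ell=1+\lceil\log_2N\rceil$. For $0\le k<\ell$, let $w_k=2^k\beta$ and $\psi_k=\frac{w_k}2\|\cdot\|^2$, so that $w=\bar w=w_k$. Define
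$$\hat m_y(x)=\max_{\pi\in\Pi}\sum_{i,k}\pi_{ik}\hat\Phi_i^{\psi_k}(x),\qquad \Pi=\Big\{\pi\ge0:\sum_k\pi_{ik}=\frac1N\ \forall i,\ \sum_{i,k}\pi_{ik}w_k\le3\beta\Big\}.$$

*Averaged version* ($p>1$). Let $q=\max\{2,p/(p-1)\}$, $T\ge\sqrt q$, $\varrho=R\sqrt q/T$ and $\Lambda=2qL/\varrho$. Define
$$\psi(v)=L\varrho\Big(\tfrac12\|v/\varrho\|^2+\tfrac1q\|v/\varrho\|^q\Big),\qquad \hat m_y=\frac1N\sum_i\hat\Phi_i^\psi,$$
with $w=L/\varrho$ and $\bar w=qw(4R/\varrho)^{q-2}$.

**Update.** Start from $x^0=z^0=x^c$. In round $t=0,\dots,T-1$, with $\omega_t=2/(t+2)$, the agents compute
$$\begin{aligned}
y^t&=(1-\omega_t)x^t+\omega_tz^t,\\
z^{t+1}&=\arg\min_{z\in X}\Big\{\hat m_{y^t}(z)+\frac{\omega_t\Lambda}2\|z-z^t\|^2\Big\},\\
x^{t+1}&=(1-\omega_t)x^t+\omega_tz^{t+1}.
\end{aligned} \tag{4}$$

For Task C, the routine is run once with $h_i=f_i$, $X=\Omega$ and $x^c=x_0$.

For Task W, put $R=\varepsilon/(8\rho)$. Given $x_j$, run the routine with
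$$h_i=f_i+\tfrac\rho2\|\cdot-x_j\|^2,\qquad X=\Omega\cap\mathbb B(x_j,R),\qquad x^c=x_j,$$
and with $2L$ in place of $L$. Call its output $x_{j+1}$. Return $x_j$ for a uniformly random index $0\le j<\lceil32J\rceil$.

**Remark 2.** Smoothing local objectives by quadratic Moreau envelopes is classical; see [3]. The update (4) is the accelerated scheme of [17], applied to a max-type model as in [16, Section 2.3], with errors treated in the spirit of [18]. The weights resemble those of reweighted least squares [19], and higher-order envelopes are studied in [20]. The local analysis adapts the relative-accuracy arguments of [15], [21].

### 4.2 Some Technical Lemmas

The first lemma is the source of the exponent $2/(p+2)$. In it, each agent may choose a different point of the ball, whereas (3) concerns a common point.

**Lemma 1.** For $y\in X$, let $o_i=\max_{\mathbb B(y,\eta)}h_i-h_i(y)$. Then $\frac1N\sum_io_i\le4LR$.

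*Proof:* See Appendix A. □

Consequently, the numbers $V_i=LR+o_i+4RG_i(y)$ have mean at most $9LR$. Clipping makes the local error depend on $V_i$ rather than on the Lipschitz constant of $h_i$.

**Lemma 2.** In a local step, let $u^*$ attain $\Phi_i^\psi(y)$, and let $M\nu$ be the sum of the norms of the $2M$ mini-batch errors. Put
$$Z=32\sqrt{\kappa/M}\,(V_i+2\bar wR^2)+8\nu V_i/L.$$
Then, for every realization of the noise,
$$w\|\bar u-u^*\|^2\le64Z,\qquad |\hat v-\Phi_i^\psi(y)+h_i(y)|\le5Z.$$

*Proof:* See Appendix B. □

Define $F$ by the formula for $\hat m_y$, with each $\hat\Phi_i^\psi$ replaced by $\Phi_i^\psi$. Define $m_y$ in the same way, using the exact tangent plane of $\Phi_i^\psi$ at $y$.

**Lemma 3.** The functions $F$ and $m_y$ are convex, and for $x,y\in X$,
$$m_y(x)\le F(x)\le m_y(x)+\tfrac\Lambda2\|x-y\|^2.$$
On $X$, we have $0\le h-F\le LR/(2T)$ in the reweighted version, and $0\le h-F\le\sqrt qLR/T$ in the averaged version.

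*Proof:* See Appendix C. □

**Lemma 4.** In the reweighted version, take $M=\lceil C\kappa T^{12}\rceil$ and $b=\lceil(1+C\ell T^5\gamma/L)^{\alpha/(\alpha-1)}\rceil$. Then
$$\mathbb Eh(x^T)-\min_Xh\le7LR/T.$$
In the averaged version, the bound $7\sqrt qLR/T$ holds with $M=\lceil\kappa(4T)^{Cq}\rceil$ and $b=\lceil(1+(4T)^{Cq}\gamma/L)^{\alpha/(\alpha-1)}\rceil$.

*Proof:* See Appendix D. □

### 4.3 Convergence Analysis and Main Results

**Theorem 1.** Let Assumptions 1–3 hold with $p\ge1$. The reweighted version solves either task in $CJs$ rounds, with
$$K\le C\,N^{2/(p+2)}\,\ell s^{12}\,(1+C\ell s^5\gamma/L)^{\alpha/(\alpha-1)}.$$
If $p>1$, the averaged version solves either task in $C\sqrt q\,Js$ rounds with $K\le C'N^{2/(p+2)}$. Here $C'$ is independent of $N$ and $n$, and is polynomially bounded in $s$ and $\gamma/L$ for fixed $p$ and $\alpha$.

*Proof:* See Appendix E. □

**Theorem 2.** Let $s\ge C$, and in Task W let $C\le J\le s^2$. Suppose an algorithm with $K<\infty$ calls per agent per round solves the task for all instances satisfying Assumptions 1–2, in all dimensions. The following bounds hold even if the oracle returns the exact value and the whole subdifferential.

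(a) If $p\ge1$ and $N\ge Cs^{10}(2K)^{(p+2)/2}$, it needs at least $cJs^2$ rounds.

(b) If $p<1$ and $N^{1-p}\ge Cs^{10}/p$, it needs at least $cJs^2$ rounds, whatever $K$ is.

(c) If $N\ge Cs^{10}$, it needs at least $cJs$ rounds, whatever $p$ and $K$ are.

*Proof:* See Appendix F. □

These two theorems combine into the main result.

**Theorem 3.** Fix $p,\alpha,\gamma$ and task parameters as in Theorem 2. Let $K=\lceil N^\vartheta\rceil$ with $\vartheta>0$. Let $T^*$ be the least number of rounds that solves the task under Assumptions 1–3 in all dimensions. For all sufficiently large $N$,
$$T^*=\begin{cases}\Theta(Js),&p\ge1\text{ and }\vartheta>2/(p+2),\\ \Theta(Js^2),&p<1\text{ or }\vartheta<2/(p+2),\end{cases}$$
with absolute implied constants.

*Proof:* See Appendix G. □

**Remark 3.** For fixed accuracy and $p>1$, Theorems 1 and 2(a) locate the critical value of $K$ within a factor independent of $N$. For $p=1$, they locate it within a power of $\log N$. The powers of $s$ in the two bounds on $K$ do not match, and we do not claim optimal sample complexity in $\varepsilon$.

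**Remark 4.** In the reweighted version, each agent contributes $\ell$ affine functions per round, and these must be relayed individually. The averaged version needs only the mean of one vector per agent, because intercepts do not affect (4). Its proof tolerates an additional error $L/(4T^2)$ in that mean. It can therefore use the doubly stochastic averaging of [1], [2], followed by a broadcast of one agent's estimate.

## 5. AN ILLUSTRATIVE EXAMPLE

Since the results concern worst cases, we give an analytical example in place of a simulation. It is also the building block for Theorem 2.

Fix an even integer $m$ and $N_0$ agents. Take orthonormal vectors $e_t$ and $u_{t,i}$, for $1\le t\le m$ and $1\le i\le N_0$. For each $(t,i)$, take vectors $v_{t,1,i},\dots,v_{t,K,i}$ in a new orthogonal subspace, with the positive semidefinite Gram matrix $2KI-2\mathbf1\mathbf1^\top$. We call the $e_t$ *public*, and the vectors carrying index $i$ *private* to agent $i$. Let $Q_i$ be the projection onto that agent's private vectors.

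For $0\le k\le K$, define two families of vectors, each with norms at most $A$.

- **Type I** ($A^2=2K$): $a_{t,0,i}=e_t+u_{t,i}$, and $a_{t,k,i}=e_t-u_{t,i}+v_{t,k,i}$ for $k\ge1$.
- **Type II** ($A^2=4m$): $a_{t,k,i}=e_t+u_{t,i}+2\sum_{t'<t}u_{t',i}$ for every $k$.

Order the pairs $(t,k)$ lexicographically. With the strictly decreasing offsets
$$c_{t,0}=-\frac t{8m},\qquad c_{t,k}=-\frac{t+1/2+k/(4K)}{8m}\quad(k\ge1),$$
set
$$h_i(z)=\max_{t,k}\{c_{t,k}-\sqrt m\langle a_{t,k,i},z\rangle\}. \tag{5}$$

In Type I, the vectors of one agent are mutually orthogonal. An agent working alone must uncover $K$ steep pieces, of relative slope $\sqrt K$, before it can see the next level. At a common point, only order $K$ agents can have a steep piece active, for fixed $m$. Their contribution to the $p$-th moment therefore has order $K^{1+p/2}/N$. This stays bounded precisely when $K=O(N^{2/(p+2)})$.

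In Type II, an agent working alone cannot advance, regardless of $K$. The local slopes are large, but their private parts nearly vanish in the average.

## 6. CONCLUSION

We determined the round complexity of non-smooth convex and weakly convex optimization on large networks under a pointwise moment condition on heterogeneity. A finite first moment allows the same order of communication as bounded local subgradients. Heavier tails are paid for in local computation, with exponent $2/(p+2)$. Below the first moment, no finite amount of local work helps. The sharp dependence of the local work on $\varepsilon$, and the complexity in bounded dimension, remain open.

## APPENDIX

### A. Proof of Lemma 1

Normalize $h_i(y)=0$, and choose $\|v_i\|\le\eta$ with $h_i(y+v_i)=o_i\ge0$. For any vector $a$, the point $y+v_i$ is the midpoint of $y+a+2v_i$ and $y-a$. Convexity and three applications of (1) give
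$$o_i\le\eta\,G_i(y+a+2v_i)+\frac{\|a\|}2\big(G_i(y+a)+G_i(y-a)\big). \tag{6}$$

Draw distinct indices $I_1,\dots,I_\kappa$ uniformly, and draw independent uniform signs $\epsilon_1,\dots,\epsilon_\kappa$. Put
$$a=2\sum_{l<\kappa}\epsilon_lv_{I_l},\qquad v=a+2\epsilon_\kappa v_{I_\kappa}.$$
Given the indices, $\mathbb E\|a\|^2\le4\kappa\eta^2=R^2/16$. Hence the event $\mathcal E=\{\|a\|\le R/2,\ \epsilon_\kappa=1\}$ has conditional probability at least $3/8$. On $\mathcal E$ we have $\|v\|\le R$.

Apply (6) with $i=I_\kappa$, multiply by $\mathbf1_{\mathcal E}$ and take expectations. The left side is at least $\frac3{8N}\sum_io_i$.

Given the signs and the other indices, $I_\kappa$ is uniform on at least $N/2$ agents. By (3), the conditional mean of $G_{I_\kappa}(y\pm a)$ is at most $2L$ on $\mathcal E$. The last term of (6) thus contributes at most $LR$.

The pairs $(I_l,\epsilon_l)$ are exchangeable, and $v$ is symmetric in them. Since the indices are distinct, (3) and the power mean inequality give
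$$\mathbb E\big[G_{I_\kappa}(y+v)\mathbf1_{\|v\|\le R}\big]=\mathbb E\Big[\frac1\kappa\sum_lG_{I_l}(y+v)\mathbf1_{\|v\|\le R}\Big]\le(N/\kappa)^{1/p}L.$$
Finally, $\eta(N/\kappa)^{1/p}\le2^{(p+2)/(2p)}R/8\le R/2$. Therefore $\frac3{8N}\sum_io_i\le\frac32LR$. □

### B. Proof of Lemma 2

Write $H=h_i+\psi(\cdot-y)$ and $d_l=g_l+n_l$, where $g_l\in\partial H(u_l)$ and $n_l$ is the mini-batch error. Set
$$V=\max_{\mathbb B(y,\eta)}H-H(u^*),\qquad W=V_i+2\bar wR^2,\qquad \xi=\frac{4R}{\eta\sqrt M}+\frac{4R\nu}{\eta\tau}.$$
The diameter of $U$ is at most $4R$. By (1), $V\le o_i+\bar w\eta^2/2+4RG_i(y)$, so $V+\eta\tau\le W$. Also $W/(\eta\tau)\le2V_i/(LR)$, which gives $\xi W\le Z$.

Since $\|\theta_ld_l\|\le\tau$, telescoping the squared distances to any $z\in U$ gives $\sum_l\theta_l\langle d_l,u_l-z\rangle\le4R\tau\sqrt M$. Removing the noise yields
$$\frac1M\sum_l\theta_l\langle g_l,u_l-z\rangle\le\xi\eta\tau. \tag{7}$$

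We next bound $\bar\theta=\frac1M\sum_l\theta_l$ from below. Maximizing the subgradient inequality for $g_l$ over $\mathbb B(y,\eta)$ shows that $\langle g_l,u_l-y\rangle\ge\eta\|g_l\|-V$. The clipping rule gives $\theta_l\|g_l\|\ge\tau(1-\theta_l)-\|n_l\|$. Taking $z=y$ in (7), and using $\eta\nu\le\xi\eta\tau$, we obtain
$$\bar\theta\,(V+\eta\tau)\ge\eta\tau(1-2\xi).$$
If $\xi\le1/4$, Jensen's inequality and (7) with $z=u^*$ now give
$$\tfrac w2\|\bar u-u^*\|^2\le H(\bar u)-H(u^*)\le\xi\eta\tau/\bar\theta\le2\xi W. \tag{8}$$
If $\xi>1/4$, then $w\|\bar u-u^*\|^2\le16wR^2\le64\xi W$. This proves the first claim.

Let $v^*=H(u^*)-h_i(y)\in[-W,0]$. Let $S$ be the second argument of the minimum defining $\hat v$, with the noise removed. Its sum is a left Riemann sum for the nondecreasing slope of $h_i$ along the segment from $y$ to $\bar u$. The first slope is at least $-W$. With $u'=y+(1-1/M)(\bar u-y)$, we also have $\psi(u'-y)\le\psi(\bar u-y)$. Therefore
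$$H(u')-h_i(y)-W/M\le S\le H(\bar u)-h_i(y).$$
Together with (8), this gives
$$-W/M\le\min\{0,S\}-v^*\le\min\{W,H(\bar u)-H(u^*)\}\le4\xi W.$$
Here $1/M\le\xi$, and the noise changes $\hat v$ by at most $4R\nu\le\xi W$. The second claim follows. □

### C. Proof of Lemma 3

Each $\Phi_i^\psi$ is convex. If $u$ attains it at $x$, then
$$\Phi_i^\psi(x')\le\Phi_i^\psi(x)+\psi(u-x')-\psi(u-x)\quad\text{for all }x'. \tag{9}$$
Hence it is differentiable at $x$, with gradient $-\nabla\psi(u-x)$. The convexity of $F$ and $m_y$, and the inequalities $m_y\le F\le h$ on $X$, are immediate.

*Reweighted version.* By (9), $\Phi_i^{\psi_k}$ exceeds its tangent plane at $y$ by at most $\frac{w_k}2\|x-y\|^2$. The budget in $\Pi$ then gives the quadratic bound with $\Lambda=3\beta$.

Fix $x\in X$. Since $G_i(x)\le NL$, there is a least $k_i\in\{0,\dots,\ell-1\}$ with $2^{k_i}\ge G_i(x)/L$. It satisfies $2^{k_i}\le1+2G_i(x)/L$, so the choice $\pi_{ik_i}=1/N$ belongs to $\Pi$. By (1),
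$$h_i(x)-\Phi_i^{\psi_{k_i}}(x)\le\frac{G_i(x)^2}{2w_{k_i}}\le\frac{LG_i(x)}{2\beta}.$$
Averaging gives $h-F\le L^2/(2\beta)=LR/(2T)$.

*Averaged version.* The exponent conjugate to $q$ is $q'=\min\{p,2\}$. By (1) and Young's inequality, $h_i-\Phi_i^\psi\le L\varrho(G_i/L)^{q'}$. Thus $h-F\le L\varrho$.

Let $x\in X$ and $v=u-x$. Optimality of $u$ gives
$$\langle\nabla\psi(v),v\rangle\le h_i(x)-h_i(u)\le G_i(x)\|v\|.$$
Hence $\|v/\varrho\|^{q-1}\le G_i(x)/L$, and
$$\|\nabla^2\psi(v)\|\le\frac L\varrho\Big(1+(q-1)\big(1+G_i(x)/L\big)\Big).$$
The mean of these bounds is at most $\Lambda$. By (9), the upper second symmetric derivative of $F$ along any unit-speed segment in $X$ is everywhere at most $\Lambda$. By Schwarz's criterion, $\frac\Lambda2\|\cdot\|^2-F$ is convex on $X$. This gives the quadratic bound. □

### D. Proof of Lemma 4

Adding a constant to the model does not change (4). Write $\hat m_t$ for $\hat m_{y^t}$ after a shift specified below, and put $\delta_t=\sup_X|\hat m_t-m_{y^t}|$.

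Let $x^*$ minimize $F$ on $X$. Use Lemma 3, the convexity of $\hat m_t$, and the strong convexity of the problem defining $z^{t+1}$. They give
$$\begin{aligned}
F(x^{t+1})&\le(1-\omega_t)\hat m_t(x^t)+\omega_t\Big[\hat m_t(z^{t+1})+\frac{\omega_t\Lambda}2\|z^{t+1}-z^t\|^2\Big]+\delta_t\\
&\le(1-\omega_t)F(x^t)+\omega_tF(x^*)+\frac{\omega_t^2\Lambda}2\big(\|x^*-z^t\|^2-\|x^*-z^{t+1}\|^2\big)+2\delta_t.
\end{aligned}$$
Subtract $F(x^*)$, divide by $\omega_t^2$ and sum. Since $\omega_0=1$ and $(1-\omega_t)/\omega_t^2\le1/\omega_{t-1}^2$, we get
$$F(x^T)-\min_XF\le\frac{2\Lambda R^2}{T^2}+2\sum_{t<T}\delta_t. \tag{10}$$

For martingale differences $X_j$ in Euclidean space, the von Bahr–Esseen inequality [22] states that $\mathbb E\|\sum_jX_j\|^\alpha\le2\sum_j\mathbb E\|X_j\|^\alpha$. Thus every local step satisfies $\mathbb E\nu\le4\gamma b^{1/\alpha-1}$, conditionally on the previous rounds. The numbers $V_i$ are determined by those rounds.

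*Reweighted version.* Shift the model by $h(y^t)$. Let $Z_{ik}$ and $\nu_{ik}$ be the quantities in Lemma 2 for agent $i$ and regularizer $\psi_k$. For every $\pi\in\Pi$, Lemma 1 gives
$$\sum_{i,k}\pi_{ik}Z_{ik}\le\bar Z:=32\sqrt{\kappa/M}\,(9LR+6\beta R^2)+\frac8{NL}\sum_iV_i\sum_k\nu_{ik}.$$
The stated $M$ and $b$ make $\mathbb E\bar Z\le cLR/T^5$.

By Lemma 2, each intercept has error at most $5Z_{ik}$, and each slope has error at most $8\sqrt{w_kZ_{ik}}$. The diameter of $X$ is at most $2R$, so Cauchy–Schwarz gives
$$\delta_t\le5\bar Z+16R\sqrt{3\beta\bar Z}.$$
Hence $\mathbb E\delta_t\le LR/(4T^2)$. By (10) and Lemma 3, the expected error is at most $(6+\frac12+\frac12)LR/T$.

*Averaged version.* Shift the model so that it equals $F$ at $y^t$. Let $\bar Z$ be the mean over the agents of the quantity $Z$ in Lemma 2. The slope error is at most $8\bar w\sqrt{\bar Z/w}$, and
$$\mathbb E\bar Z\le32\sqrt{\kappa/M}\,(9LR+2\bar wR^2)+288R\gamma b^{1/\alpha-1}.$$
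We have $L/R\le w\le\bar w\le(4T)^{q+1}L/R$. The stated parameters therefore make the expected slope error at most $L/(4T^2)$. Even with the extra error allowed in Remark 4, $\mathbb E\delta_t\le LR/T^2$. By (10) and Lemma 3, the expected error is at most $(4\sqrt q+2+\sqrt q)LR/T$. □

### E. Proof of Theorem 1

For Task C, apply Lemma 4 with $T=\lceil7s\rceil$.

For Task W, we have $U\subset\Omega_r$. The added quadratic has gradient of norm at most $2\rho R\le L$ on $U$. By Minkowski's inequality, (3) holds with $2L$. Taking $T=\lceil112s\rceil$ makes the expected error of each subproblem at most $\varepsilon R/8$.

Let $d=\|\hat x_j-x_j\|$. The function $f+\rho\|\cdot-x_j\|^2$ is $\rho$-strongly convex, so $h(\hat x_j)\le f(x_j)-\rho d^2$. It follows that
$$\min_Xh\le f(x_j)-\rho R(d-R).$$
For $d\le R$ this is trivial. For $d>R$, use convexity of $h$ at the point at distance $R$ from $x_j$ toward $\hat x_j$.

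Since $f\le h$ and $\rho R=\varepsilon/8$, (2) gives
$$\mathbb Ef(x_{j+1})\le\mathbb Ef(x_j)-\frac R2\mathbb E\|\nabla\varphi(x_j)\|+\frac{\varepsilon R}4.$$
Summing over $\lceil32J\rceil$ steps shows that the mean of $\mathbb E\|\nabla\varphi(x_j)\|$ is at most $2\Delta/(32JR)+\varepsilon/2=\varepsilon$.

The reweighted version uses $2\ell Mb$ calls per agent per round. For the averaged version, multiply $T$ by $\lceil\sqrt q\rceil$; it uses $2Mb$ calls. □

### F. Proof of Theorem 2

We first work with accuracy $\varepsilon_0=1/40$ and moment bound $L_0=s/40$, and rescale at the end. Ordered offsets go back to [15], and the random rotation argument follows [23], [24]. Coupling blocks through the Euclidean norm of their positive scores is due to Li and Pan [12].

**Step 1: Properties of a block.** Use the notation of Section 5, and put
$$\bar e=\frac1{\sqrt m}\sum_te_t,\qquad \operatorname{pr}(z)=\frac2{\sqrt m}\sum_{t>m/2}\langle e_t,z\rangle,\qquad h^0(z)=\max_t\{c_{t,0}-\sqrt m\langle e_t,z\rangle\}.$$
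Then $\|\bar e\|=1$ and $\operatorname{pr}(\bar e)=1$, and the functional $\operatorname{pr}$ has norm $\sqrt2$. Every $a_{t,k,i}$ is $e_t$ plus a private vector, so
$$h_i(z+\lambda\bar e)=h_i(z)-\lambda,\quad |h_i(z)-h^0(z)|\le\sqrt mA\|Q_iz\|,\quad h^0(z)\ge-\operatorname{pr}(z)-\tfrac18. \tag{11}$$

Let $\mathcal V_t$ be the span of all public and private vectors of levels at most $t$. Both types have the following property.

**(Z)** If $(t',k')>(t,k)$, then $a_{t',k',i}-a_{t,k,i}$ is orthogonal to $\mathcal V_{t-1}$ and to every $a_{t,k'',i}$ with $k''<k$.

For Type I, this follows from the mutual orthogonality of one agent's vectors and of distinct levels. For Type II, the difference is zero if $t'=t$. Otherwise it equals $u_{t,i}-e_t$ plus vectors of higher levels, and $u_{t,i}-e_t$ is orthogonal to $u_{t,i}+e_t$.

**Step 2: The instances.** For Task C, use one block. Set $J_0=R_1=1$, $P_i=h_i$ and $H=0$.

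For Task W, use $J_0=\lfloor cJ\rfloor\ge1$ orthogonal blocks $z^1,\dots,z^{J_0}$, together with scalar coordinates $y_1,\dots,y_{J_0}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $5$ on $[1,\infty)$. Put $\chi_0=5$ and $\chi_j=\chi(\operatorname{pr}(z^j))$. Define
$$\sigma_{ij}=y_j+h_i(z^j)-1,\qquad P_i=\|(\sigma_i)_+\|,\qquad H=\sum_{j=1}^{J_0}\max\{-y_j-1,-\chi_{j-1}\},$$
where $\sigma_i=(\sigma_{ij})_j$. Set $R_1=CJ_0$.

Each $P_i$ is convex. The terms of $H$ involve disjoint variables. Hence $H$ is $C\sqrt{J_0}$-Lipschitz and $\rho_0$-weakly convex, for an absolute constant $\rho_0\ge1$.

Let $n_0$ be the total number of these variables. Identify them with $O^\top x$, where $O\in\mathbb R^{n\times n_0}$ has orthonormal columns. From now on, $Q_ix$ collects the private components of agent $i$ in all blocks. Take $\Omega=\mathbb B(0,R_1)$, $x_0=0$, and
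$$f_i=\frac N{N_0}\mathbf1_{\{i\le N_0\}}P_i+H+\frac{\|x\|}{10},$$
omitting the last term in Task C.

The common part $H+\|x\|/10$ is $L_0/3$-Lipschitz, since $J_0\le cs^2$. The radius $R_2$ of $\Omega_r$ is at most $Cs^2$. In Task W, the initial gap is at most $5J_0$.

In each case below we have $N_0\ge400mA^2R_1^2$. Since the private spaces are orthogonal, this gives
$$\frac1{N_0}\sum_{i\le N_0}\sqrt mA\|Q_ix\|\le\frac1{20}\qquad(x\in\Omega). \tag{12}$$

In Task W, every subgradient of $P_i$ has the form
$$\sum_j\lambda_{ij}(\nabla y_j+g_{ij}),\qquad g_{ij}\in\partial h_i(z^j),\quad\lambda_i\ge0,\quad\|\lambda_i\|\le1,\quad\langle\lambda_i,\sigma_i\rangle=P_i. \tag{13}$$
Its norm is at most $1+\max_j\|g_{ij}\|$.

**Step 3: Assumption 2.**

*Case (a).* Use Type I with $N_0=N$, and let $m$ be the largest even integer not exceeding $cs^2$.

For $k\ge1$, the vector $a_{t,k,i}-a_{t,0,i}$ is private and has norm at most $2A$. Also $c_{t,0}-c_{t,k}>1/(16m)$. So a piece with $k\ge1$ can be active for agent $i$, in any block, only if $2\sqrt mA\|Q_ix\|\ge1/(16m)$. At any $x\in\Omega_r$, at most
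$$n_e=1024m^3A^2R_2^2$$
agents satisfy this inequality.

These agents have $G_{P_i}\le1+\sqrt mA$, and the others have $G_{P_i}\le1+\sqrt{2m}$. The hypothesis on $N$ gives $n_eA^p\le N$. By Minkowski's inequality, the $p$-th power mean of $G_{f_i}$ is at most $1+\sqrt{2m}+\sqrt m+L_0/3\le L_0$.

*Case (b).* Use Type II with the same $m$ and with $N_0=\lceil1600m^2R_1^2\rceil\le Cs^8$.

A subgradient of $P_i$ has a private part of norm at most $2m$, and the remaining part has norm at most $1+\sqrt m$. The private parts of different agents are orthogonal. Hence
$$G_f\le1+\sqrt m+2m/\sqrt{N_0}+L_0/3\le L_0.$$
By subadditivity of $t\mapsto t^p$,
$$\frac1N\sum_iG_{f_i}^p\le(N_0/N)^{1-p}(3m)^p+(L_0/3)^p\le L_0^p.$$
The last inequality uses $3m/L_0\le s$, $1-3^{-p}\ge p/2$ and the hypothesis on $N$.

*Case (c).* Use Type II with $N_0=N$, and let $m$ be the largest even integer not exceeding $cs$. Then $G_{f_i}\le1+2m+L_0/3\le L_0$ for every $i$.

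**Step 4: Solutions require progress in the last block.** Suppose $x\in\Omega$ satisfies $|\operatorname{pr}(z^{J_0})|\le1/8$.

In Task C, (11) and (12) give $f(x)\ge-3/10$, whereas $f(O\bar e)\le-1$. The gap at $x$ exceeds $1/2$.

In Task W, we claim that $\|\nabla\varphi(x)\|>1/20$. Suppose otherwise. By (2), $\|x-\hat x\|\le1/40$, and $\partial f(\hat x)+\mathcal N_\Omega(\hat x)$ contains a vector of norm at most $1/20$. All quantities below are evaluated at $\hat x$.

First, $\hat x$ is an interior point. Since $P_i$ is convex and $P_i\ge0=P_i(0)$, its subgradients have nonnegative inner product with $\hat x$. Those of $H$ have inner product at least $-CJ_0$. Indeed, the branch $-y_j-1$ is active only when $y_j\le4$, and $t\chi'(t)$ is bounded. On the boundary, every element of $\partial f+\mathcal N_\Omega$ would therefore have radial component at least $1/10-CJ_0/R_1$. This exceeds $1/20$ when the constant in $R_1$ is large enough.

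Thus $\frac1{N_0}\sum_iP_i+H$ has a subgradient $g$ with $\|g\|\le3/20$. Let $\bar\lambda$ be the mean of the corresponding vectors $\lambda_i$ in (13). The function $H$ is nonincreasing along the copy of $\bar e$ in each block. By (11), the component of $g$ along the $j$-th copy is at most $-\bar\lambda_j$. Hence $\|\bar\lambda\|\le3/20$.

Put $\sigma^0_j=y_j+h^0(z^j)-1$. By (11)–(13),
$$\|\sigma^0_+\|-\frac1{20}\le\frac1{N_0}\sum_iP_i\le\langle\bar\lambda,\sigma^0\rangle+\frac1{20}\le\frac3{20}\|\sigma^0_+\|+\frac1{20}.$$
It follows that $\sigma_j^0\le1/4$ for all $j$.

Now suppose $\chi_{j-1}=5$. If $y_j<4$, the $y_j$-component of $g$ would be $\bar\lambda_j-1\le-17/20$, which is impossible. So $y_j\ge4$. Then $\sigma_j^0\le1/4$ and (11) give $\operatorname{pr}(z^j)\ge2$, and hence $\chi_j=5$.

By induction from $\chi_0=5$, we get $\operatorname{pr}(z^{J_0})\ge2$ at $\hat x$. This contradicts $\|x-\hat x\|\le1/40$ and proves the claim.

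**Step 5: Progress requires $J_0m/2$ rounds.** Choose $O$ uniformly at random. Label the first $J_0m/2$ rounds by pairs $(j,t)$ in lexicographic order, with $j\le J_0$ and $t\le m/2$.

Consider call number $k+1$ of agent $i$ in round $(j,t)$, where $0\le k<K$. Let $\mathcal K$ be the span of:

- all blocks before $j$, and the coordinates $y_1,\dots,y_j$;
- the space $\mathcal V_{t-1}$ of block $j$;
- the vectors $a_{t,k',i}$ of block $j$ with $k'<k$.

Objects absent from an instance, or from an agent's objective, are omitted.

Form $\tilde f_i$ from $f_i$ by deleting the pieces after $(t,k)$ in block $j$, and all scores and terms of $H$ with index greater than $j$. Then $\tilde f_i$ is determined by the restriction of $O$ to $\mathcal K+\operatorname{span}\{a_{t,k,i}\}$.

Let $\mathcal D$ consist of the differences in (Z), the vectors $e_{t'}$ of block $j$ with $t'>m/2$, and an orthonormal basis for all later blocks and scalar coordinates. This finite set is orthogonal to $\mathcal K$.

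There is a $\delta>0$, independent of $n$, such that $f_i=\tilde f_i$ near $x$ whenever
$$|\langle Od,x\rangle|\le\delta\quad\text{for all }d\in\mathcal D. \tag{14}$$
Indeed, the strictly decreasing offsets then make the deleted pieces inactive. The deleted scores are negative, and the deleted terms of $H$ vanish locally.

Consider an auxiliary run in which every call is answered using its function $\tilde f_i$. If necessary, extend the algorithm arbitrarily to inconsistent transcripts. By induction, each query $x$ in this run is a function of the algorithm's random seed and of $O|_{\mathcal K}$. This remains true with unlimited messages, because $\mathcal K$ contains everything revealed to any agent in earlier rounds.

Conditionally on these data, each $Od$ with $d\in\mathcal D$ is uniform on a centered sphere in a subspace of dimension at least $n-n_0$. Hence
$$\mathbb E\langle Od,x\rangle^2\le\frac{\|d\|^2R_2^2}{n-n_0}.$$
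The same estimate holds for the output after at most $J_0m/2$ rounds, with $d$ any vector $e_{t'}$ of the last block with $t'>m/2$.

Take $n$ large. By Markov's inequality and a finite union bound, with probability at least $1/2$ all queries satisfy (14) and the output satisfies $|\operatorname{pr}(z^{J_0})|\le1/8$. On this event, the real and auxiliary runs coincide, by induction over the calls.

Some fixed $O$ therefore gives this event probability at least $1/2$ over the seed. By Step 4, the expected error on that instance exceeds $\varepsilon_0$.

**Step 6: Scaling.** Replace $f_i(x)$ by $(\varepsilon/\varepsilon_0)\,a\,f_i(x/a)$ and $\Omega$ by $a\Omega$. Take $a=R$ in Task C, and $a=\varepsilon\rho_0/(\varepsilon_0\rho)$ in Task W.

The moment bound becomes $L$, and the accuracy becomes $\varepsilon$. In Task W, the modulus becomes $\rho$, and the gap is at most $CJ_0\varepsilon^2/\rho\le\Delta$. Finally, $J_0m/2$ is at least $cJs^2$ in cases (a) and (b), and at least $cJs$ in case (c). □

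### G. Proof of Theorem 3

Suppose $p\ge1$ and $\vartheta>2/(p+2)$. For large $N$, the budget $K$ exceeds the requirement of Theorem 1, and Theorem 2(c) gives the matching lower bound.

In the other regime, Theorem 2(a) or 2(b) applies for large $N$. It remains to show that $CJs^2$ rounds suffice for every $p$.

In each subproblem of Section 4.1, $G_h\le2L$ on $X$. Run the projected subgradient method using the network mean of the mini-batches, clipped at $2L$. Clipping is a projection onto a ball containing the true subgradient, so it does not increase the estimation error. With step size $R/(2L\sqrt T)$, the average of $T$ iterates has expected gap at most
$$2LR/\sqrt T+4R\gamma b^{1/\alpha-1}.$$
This is at most $\varepsilon R/8$ for $T=\lceil Cs^2\rceil$ and a batch size $b$ independent of $N$. For large $N$ we have $b\le K$, and the argument of Appendix E completes the proof. □

## REFERENCES

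[1] J. Hu, C. Sun, B. Chen, J. Wang, Z. Wang. Distributed stochastic optimization for non-smooth and weakly convex problems under heavy-tailed noise. arXiv:2505.09279, 2025.

[2] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automatic Control*, 2009.

[3] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[4] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[6] D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

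[7] J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

[8] M. Wang, Z. Liu, L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.

[9] A. Armacki, H. Cai, A. H. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026.

[10] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 2019.

[11] S. Chen, A. Garcia, S. Shahrampour. On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks. *IEEE Trans. Automatic Control*, 2022.

[12] J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[13] K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.

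[14] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[18] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[19] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[20] A. Kabgani, M. Ahookhosh. Moreau envelope and proximal-point methods under the lens of high-order regularization. Preprint, 2025.

[21] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

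[22] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965. For the vector form, see F. Hübler, I. Fatkhullin, N. He, From gradient clipping to normalization for heavy tailed SGD, *AISTATS*, 2025.

[23] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[24] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
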